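\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Two-Timescale Nonlinear Stochastic Approximation:\\
When Constant Stepsizes Mix, and When They Do Not}
\author{Claude}
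\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear two-timescale stochastic approximation with constant stepsizes $\alpha\ll\beta$ reaches a unique stationary distribution in about $1/\alpha$ steps, and its slower iterate has variance of order $\alpha$, however far apart the stepsizes are. We determine when this remains true for Lipschitz operators under the standard strong monotonicity assumptions and Markovian noise. When the slower update contains Gaussian noise, variance decoupling and convergence at rate $\alpha$ are equivalent, and both hold if and only if an averaged differential equation is uniformly exponentially stable. Strict differentiability at the root is enough. Differentiability is not. For operators with a remainder of order $p\in[1,2]$ at the root, the worst-case mixing time is $\alpha^{-1}\exp(\Theta(\beta^p/\alpha))$ up to a logarithm, and the worst-case variance is $\Theta(\alpha+\beta^p)$. Without noise in the slower update, the stationary distribution need not be unique. When $\beta^p\gg\alpha$, the rescaled slower iterate can approximate any prescribed dynamical system. The exponential slowdown already occurs when the faster iterate is tabular Q-learning on three states.
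\end{abstract}

\section{Introduction}

Stochastic approximation (SA) solves an equation that can only be evaluated with noise. Its two-timescale version (TTSA) \cite{borkar97} solves a pair of equations $F(x,y)=0$, $G(x,y)=0$ by moving $y$ faster than $x$, as in actor-critic methods, index learning and bilevel optimization. We study the constant-stepsize recursion
\begin{equation}\label{eq:ttsa}
\begin{aligned}
x_{t+1}&=x_t-\alpha\big(F(x_t,y_t)+w^x(x_t,y_t;\xi_{t+1})+\sigma g_{t+1}\big),\\
y_{t+1}&=y_t-\beta\big(G(x_t,y_t)+w^y(x_t,y_t;\xi_{t+1})\big).
\end{aligned}
\end{equation}
Here $(\xi_t)$ is an exogenous Markov chain, the $g_t$ are independent standard Gaussian vectors, and $\sigma\ge0$. The Gaussian term may come from the data or be added by the user.

For linear operators, Kwon, Dotson, Chen and Xie \cite{kwon} analyzed \eqref{eq:ttsa} as a Markov chain. They proved that it converges at rate $e^{-c\alpha t}$ to a unique stationary distribution, under which the slower iterate has variance $O(\alpha)$ up to logarithms. Unlike earlier work, they needed no relation such as $\beta^2\lesssim\alpha$. Beyond fluctuations of order $\sqrt\alpha$, the faster stepsize therefore affects $x_t$ only through a deterministic bias. These facts underlie their guarantees for tail-averaging and extrapolation.

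Most applications are nonlinear, and those involving maxima or clipping are not smooth. The standard assumptions are then that the operators are Lipschitz and that the faster equation and the reduced slower equation are strongly monotone \cite{doan,han}. On a single timescale with independent noise, such assumptions give geometric ergodicity with no smoothness at all \cite{zhang}. We ask what they give on two timescales.

\paragraph{Our Contributions.}
\begin{itemize}[leftmargin=*]
\item We give a necessary and sufficient condition for the two conclusions of the linear theory (Theorem~\ref{thm:criterion}). It concerns the slower operator averaged over the stationary law of the faster iterate. It holds if $(F,G)$ is strictly differentiable at the root, or jointly strongly monotone (Theorem~\ref{thm:sufficient}).
\item We find the worst-case mixing time and variance. If $(F,G)$ is linear up to a remainder of order $p\in[1,2]$ at the root, they are
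\[
\alpha^{-1}\exp\big(\Theta(\beta^p/\alpha)\big)\qquad\text{and}\qquad\Theta(\alpha+\beta^p),
\]
the first up to a factor $\log(1/\alpha)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The case $p=1$ covers all Lipschitz operators, so separating the timescales can cost a factor exponential in the separation. For $p=2$, the condition $\beta^2\lesssim\alpha$ that was removed in \cite{kwon} returns as the threshold for fast mixing.
\item We show that beyond the threshold the assumptions do not restrict the dynamics. With a scalar autoregression as the faster iterate, the possible limiting drifts of $\beta^{-p/2}x_t$ are dense among all continuous vector fields (Theorem~\ref{thm:universal}).
\end{itemize}

\subsection{Related Work}

\paragraph{Stationary Distributions of Constant-Stepsize SA.}
Wasserstein convergence on one timescale is known for stochastic gradient descent \cite{ddb}, Markovian linear SA \cite{huo} and nonsmooth contractive SA \cite{zhang}. The linear two-timescale case is \cite{kwon}. For smooth nonlinear TTSA, Madhusudanarao and Singh \cite{ms} expand the stationary bias. Their general results take stationary moment bounds, and where needed a geometric coupling, as hypotheses.

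\paragraph{Error Bounds for Nonlinear TTSA.}
Decoupled limit theorems for diminishing stepsizes appear in \cite{mp,hllz}, and mean-squared error (MSE) bounds in \cite{doan,han,chandak}. Lamouri, Baudry and Gast \cite{lbg} bound the MSE and bias for constant stepsizes. Sarkar and Aggarwal \cite{sa} identify the sharp MSE rate, which is $\alpha_t+\beta_t^p$ in our notation. Our MSE bound is a constant-stepsize version of theirs, and we do not claim that rate as new. In their lower bound the extra term is a squared bias. We show that it can be entirely variance, and that it governs the exponent of the mixing time. We know of no earlier criterion or exponential lower bound for mixing under the standard assumptions.

\paragraph{Methods.}
Our mixing upper bound uses the generalized coupling and weak Harris method of \cite{hms,bks}. We also use Poisson-equation correctors \cite{bmp} and a decoupling change of variables in the spirit of \cite{kt}. Averaging over a fast invariant law and exponential exit times are classical \cite{fw}; see \cite{borkar24} for averaging in TTSA. It is also known in physics that noise can create new stable states \cite{hl}. The difficulty here is to make the estimates uniform in two unrelated stepsizes without differentiating the operators.

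\section{Problem Setup}

Write $z=(x,y)\in\R^{d_x}\times\R^{d_y}$, $\FF=(F,G)$, $w=(w^x,w^y)$ and $X_t=(z_t,\xi_t)$. The following assumptions hold throughout.

\begin{assumption}\label{as:op}
$\FF$ is $L$-Lipschitz. For each $x$, the map $G(x,\cdot)$ is $\mu$-strongly monotone, that is, $\langle y-y',G(x,y)-G(x,y')\rangle\ge\mu|y-y'|^2$, where $\mu>0$. If $y^*(x)$ denotes its zero, then $H(x):=F(x,y^*(x))$ is $\mu$-strongly monotone.
\end{assumption}

It follows that $y^*$ is Lipschitz and that $\FF$ has a unique root. We place the root at the origin.

\begin{assumption}\label{as:chain}
$(\xi_t)$ is a Markov chain on a countable set, independent of $(g_t)$. Its kernel $\mathcal P$ and invariant law $\pi$ satisfy $\sup_\xi\|\mathcal P^n(\xi,\cdot)-\pi\|_{\mathrm{TV}}\le c_\rho\rho^n$ for some $\rho<1$.
\end{assumption}

\begin{assumption}\label{as:noise}
Each $w(\cdot;\xi)$ is $L$-Lipschitz, $|w(0;\xi)|\le L$, and $\E_{\xi\sim\pi}w(z;\xi)=0$. The predictable part of the noise is affine:
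$\E[w(z;\xi_1)\mid\xi_0=\xi]=W(\xi)z+w_0(\xi)$.
\end{assumption}

Assumption~\ref{as:noise} covers affine Markovian noise and Lipschitz i.i.d.\ noise. The Hurwitz model of \cite{kwon} satisfies all three assumptions after separate linear changes of variables in $x$ and $y$. We call the noise \emph{simple} if $w(z;\xi)=(0,\xi)$ with $\xi_t$ i.i.d.

\begin{definition}
An instance has \emph{order} $p\in[1,2]$ if $|\FF(z)-Jz|\le C|z|^p$ for some matrix $J$, some $C$ and all $z$. It is \emph{strictly differentiable} at the root if, for some $J$ and every $\varepsilon>0$, the map $z\mapsto\FF(z)-Jz$ is $\varepsilon$-Lipschitz on some ball $\{|z|\le r_\varepsilon\}$.
\end{definition}

Every instance has order $1$. Order $2$ is the usual local linearity condition with a quadratic remainder \cite{mp}. A map that is $C^1$ near the root is strictly differentiable there.

\begin{definition}
Let $\bar\Wa_2(X,X')^2$ be the infimum of $\E[\ind{\xi\ne\xi'}+|z-z'|^2]$ over couplings of the laws of $X$ and $X'$. Suppose that $(X_t)$ has a unique stationary distribution, and let $X_\infty$ have that law. The \emph{mixing time} $\tmix$ is the least $t$ such that $\bar\Wa_2(X_k,X_\infty)\le\sqrt\alpha$ for all $k\ge t$ and all initial states with $|z_0|\le1$.
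\end{definition}

The accuracy $\sqrt\alpha$ is the size of the fluctuations of $x_t$ in the linear theory. Next, run the faster recursion with $x_t\equiv x$ frozen, and define the \emph{effective field}
\begin{equation}\label{eq:Hbeta}
H_\beta(x):=\lim_{t\to\infty}\E\big[F(x,y_t)+w^x(x,y_t;\xi_{t+1})\big].
\end{equation}
By Lemma~\ref{lem:fast}, this limit exists and is Lipschitz in $x$, uniformly in small $\beta$. Let $\varphi_s$ be the flow of $\dot x=-H_\beta(x)$.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, $\Wa_1$ for the Wasserstein-1 distance between laws, and $\E_t$ for expectation given the past up to time $t$. Put
\[
\lambda=\alpha/\beta,\qquad S=\operatorname{diag}(\alpha I,\beta I),\qquad |z|_\lambda=(|x|^2+\lambda^2|y|^2)^{1/2}.
\]
Initial states are deterministic unless stated otherwise. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the instance, including $\sigma$ and the dimensions. They never depend on $\alpha$, $\beta$, $t$ or the initial state.

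\section{Main Results}

All results are for \emph{small stepsizes}. This means $\beta\le c_0$ and $\lambda\le c_0$, for a sufficiently small $c_0>0$ depending on the instance. No lower bound on $\alpha$ is imposed.

\subsection{A Criterion for Fast Mixing}

\begin{theorem}\label{thm:criterion}
Consider the following statements, each required to hold for all small stepsizes, all times and all initial states.
\begin{enumerate}[label=(\alph*)]
\item (Stability.) There is a point $x_\beta$ with $|\varphi_s(x)-x_\beta|\le Ce^{-cs}|x-x_\beta|$.
\item (Decoupling.) There is a point $m=m_{\alpha,\beta}$ with
\[
\|x_t-m\|_2\le Ce^{-c\alpha t}\big(|x_0-m|+\sqrt\lambda\,|z_0|\big)+C\sqrt\alpha .
\]
\item (Mixing.) The stationary distribution is unique, and
\[
\Wa_1(x_t,x_\infty)\le Ce^{-c\alpha t}\big(|x_0-\E x_\infty|+\sqrt\lambda\,|z_0|+\sqrt\alpha\big).
\]
\end{enumerate}
For every $\sigma\ge0$ we have (c)$\Rightarrow$(a)$\Leftrightarrow$(b), and under (a) every stationary distribution satisfies $\E|x_\infty-x_\beta|^2\le C\alpha$. If $\sigma>0$, the three statements are equivalent, and they imply $\tmix\le C\alpha^{-1}\log(1/\alpha)$.
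\end{theorem}

Statement (c) is the $\Wa_1$ form of the bound for the slower iterate in \cite[Corollary 3.4]{kwon}. Statement (a) does not involve $\alpha$, and it can be verified in two broad cases.

\begin{theorem}\label{thm:sufficient}
Statement (a) holds if (i) $\FF$ is strictly differentiable at the root, or (ii) $\FF$ is strongly monotone. In case (i), the stationary distribution is unique and $\tmix\le C\alpha^{-1}\log(1/\alpha)$ even when $\sigma=0$.
\end{theorem}

Case (i) extends the ergodicity and variance results of \cite{kwon} under a regularity condition at one point. Case (ii) covers gradient descent-ascent on strongly-convex-strongly-concave functions with Lipschitz gradients, whose Hessians may jump at the solution.

\subsection{The Worst-Case Mixing Time and Variance}

The next bound holds whether or not (a) does.

\begin{theorem}\label{thm:upper}
For every instance of order $p\in[1,2]$ with $\sigma>0$, the stationary distribution is unique, and
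\[
\E|x_\infty|^2\le C(\alpha+\beta^p),\qquad
\tmix\le\frac{C\log(1/\alpha)}{\alpha}\exp\Big(\frac{C\beta^p}{\alpha}\Big).
\]
\end{theorem}

To see that it is sharp, let $\clip(x,r)$ be the projection of $x$ onto the centered ball of radius $r$. Take $d_y=1$, simple noise with $\xi_t$ uniform on $\{-1,1\}$, and
\begin{equation}\label{eq:clip}
G(x,y)=y,\qquad F(x,y)=x-8\clip(x,r(y)),\qquad r(y):=\min(|y|^p,1).
\end{equation}
This instance is Lipschitz, has $H(x)=x$, and has order $p$ with $J=I$. It does not depend on the stepsizes.

\begin{theorem}\label{thm:lower}
For each $p\in[1,2]$, the instance \eqref{eq:clip} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $d_x=1$ and $\sigma>0$, then $\tmix\ge\alpha^{-1}\exp(c\beta^p/\alpha)$ whenever $\beta^p/\alpha\ge C$.
\item If $d_x=2$ and $\sigma>0$, then $\E x_\infty=0$ and $\E|x_\infty|^2\ge c(\alpha+\beta^p)$.
\item If $d_x=1$ and $\sigma=0$, then for all small stepsizes there is more than one stationary distribution.
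\end{enumerate}
\end{theorem}

Hence, as the stepsizes tend to zero, all instances of order $p$ with $\sigma>0$ mix in time polynomial in $1/\alpha$ if and only if $\beta^p=O(\alpha\log(1/\alpha))$. For Lipschitz operators and the common scaling $\alpha=\beta^{3/2}$, mixing can take $\exp(c\alpha^{-1/3})$ steps. In (ii) the bias is zero, so no deterministic correction reduces the error. Part (iii) with $p=2$ shows that strict differentiability in Theorem~\ref{thm:sufficient} cannot be replaced by differentiability, even with a quadratic remainder.

\subsection{Arbitrary Dynamics Beyond the Threshold}

For a Lipschitz field $\Phi$, let $\psi_s$ be the flow of $\dot u=-\Phi(u)$. A nonempty compact set $\KK$ is a \emph{trap} if it is forward invariant and $\psi_1(\KK)$ lies in its interior.

\begin{theorem}\label{thm:universal}
Fix $p\in[1,2]$, $\sigma\ge0$, $\varepsilon>0$ and a continuous vector field $\Psi$ on a closed ball $\mathbb B\subset\R^{d_x}$. There are an instance of order $p$ with $H(x)=x$ and the same faster recursion as \eqref{eq:clip}, and a Lipschitz field $\Phi$ with $\sup_{\mathbb B}|\Phi-\Psi|\le\varepsilon$, with the following properties. Put $u_t=\beta^{-p/2}x_t$ and $N=\beta^p/\alpha$, and let $y_0=0$.
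\begin{enumerate}[label=(\roman*)]
\item For fixed $u_0$ and $T$, $\max_{t\le T/\alpha}\|u_t-\psi_{\alpha t}(u_0)\|_2\to0$ as $\beta\to0$ and $N\to\infty$.
\item For every trap $\KK$ and every $\delta>0$ there is $c>0$ such that, for small $\beta$, large $N$, $u_0\in\KK$ and all $t$,
\[
\PP\big(\dist(u_t,\KK)>\delta\big)\le2(1+\alpha t)e^{-cN}.
\]
\end{enumerate}
\end{theorem}

For example, the slower iterate can have any finite number of metastable regions, although the usual ODE method assigns it the equation $\dot x=-x$.

\begin{remark}
The upper and lower bounds on $\tmix$ match in the order of the exponent, not in its constant. Unlike \cite{kwon}, we do not track the dependence on dimension. We also leave open which noise distributions can replace the Gaussian term. By Theorem~\ref{thm:lower}(iii), some nondegeneracy is necessary in Theorem~\ref{thm:upper}.
\end{remark}

\section{An Example from Q-Learning}\label{sec:q}

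Index learning schemes such as \cite{ab} run Q-learning on the faster timescale and slowly tune a price $x$ until two actions have equal value. Consider the following problem of this type, with states $0,+,-$ and discount factor $1/2$. In state $0$, action $i\in\{+,-\}$ pays $-\frac3{16}ix$ and leads to state $i$. State $i$ has three terminating actions. Action $0$ pays $ix$, and actions $1$ and $2$ pay independent random signs. Synchronous Q-learning for the table $y\in\R^8$ and the price update take the form \eqref{eq:ttsa}, with simple noise and
\[
G_{0,i}=y_{0,i}+\tfrac3{16}ix-\tfrac12\max_jy_{i,j},\qquad
G_{i,j}=y_{i,j}-ix\,\ind{j=0},\qquad F=y_{0,+}-y_{0,-}.
\]
The map $G(x,\cdot)$ is the identity minus a $\frac12$-Lipschitz map, and $H(x)=x/8$. So Assumption~\ref{as:op} holds.

\begin{proposition}\label{prop:q}
If $\sigma>0$ and the stepsizes are small, this instance satisfies
\[
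\alpha^{-1}e^{c\beta/\alpha}\le\tmix\le\alpha^{-1}\log(1/\alpha)\,e^{C\beta/\alpha}.
\]
\end{proposition}

The cause is the maximization bias of Q-learning. Near $x=0$, action $0$ has the largest estimate in state $i$ only a quarter of the time. This changes the slope of the limiting drift at the root from $1/8$ to $-1/8$, so the true solution repels the iterate.

\section{Analysis}

\subsection{Proof Outline of Theorems~\ref{thm:criterion} and~\ref{thm:upper}}

We measure distances in $|\cdot|_\lambda$. Since $|Sh|_\lambda=\alpha|h|$, both updates have size $\alpha$ in this norm. Lemma~\ref{lem:norm} gives an equivalent norm in which the contraction of the faster iterate absorbs its whole effect on the slower one.

Take two copies of the chain at distance $\delta$. Shifting the Gaussian noise of one copy by a fixed multiple of $x'_t-x_t$ makes them approach each other at rate $\alpha$. The shift has relative entropy $O(\delta^2/\alpha)$, uniformly in $\beta$. So if the iterates concentrate in a region of squared radius $\alpha\Lambda$, an attempt to couple them succeeds with probability at least $e^{-C\Lambda}$ (Lemma~\ref{lem:mix}).

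For Theorem~\ref{thm:upper} we take $\Lambda=1+\beta^p/\alpha$. For Theorem~\ref{thm:criterion} we show that, from a typical state, $x_t$ follows the flow of $H_\beta$ to within $O(\sqrt\alpha)$ for $O(1/\alpha)$ steps (Lemma~\ref{lem:avg}). If this flow is stable, we can take $\Lambda=1$. The converse follows by sending $\alpha\to0$ with $\beta$ fixed.

\subsection{Proof Outline of Theorems~\ref{thm:lower} and~\ref{thm:universal}}

The monotonicity of $H$ constrains $F$ only on the graph of $y^*$. The faster iterate lives at distance about $\sqrt\beta$ from this graph, where $F$ may differ from its linearization by $\beta^{p/2}$. On a ball of that radius, the difference can determine the shape of $H_\beta$. For our instances, the rescaled effective field is a convolution over dilations, and Wiener's Tauberian theorem shows that such convolutions are dense. Finally, the fluctuations around the flow are sub-Gaussian at scale $\sqrt\alpha$. A deviation of order $\beta^{p/2}$ therefore has probability at most $e^{-c\beta^p/\alpha}$.

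\appendix

\section{Technical Lemmas}\label{app:tech}

We use the following standard facts.
\begin{itemize}[leftmargin=*]
\item \emph{Entropy bounds} \cite[Chapter 2]{tsy}: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.
\item \emph{Bounded differences} \cite{mcd}: if $A$ is a function of independent variables, and changing the $j$th changes $A$ by at most $c_j$, then $\|A-\E A\|_q\le C(q\sum_jc_j^2)^{1/2}$ for all $q\ge2$.
\item \emph{Krylov--Bogolyubov}: every weak limit point of the time-averaged laws of a Feller chain is stationary. All chains below are Feller.
\item \emph{Doeblin coupling}: run two copies of $(\xi_t)$ independently until they meet, and identically afterwards. By Assumption~\ref{as:chain}, some state is occupied after a fixed number of steps with probability bounded below, uniformly in the start. So the meeting time satisfies $\PP(\tau>t)\le Ce^{-ct}$.
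\end{itemize}
If $\FF$ is differentiable at $0$ with Jacobian $J=(J_{ij})$, then $J_{22}$ and $\Delta:=J_{11}-J_{12}J_{22}^{-1}J_{21}$ are the derivatives at $0$ of $G(0,\cdot)$ and $H$. Both are therefore $\mu$-strongly monotone.

The next five lemmas are proved in Appendix~\ref{app:techproofs}. Let $M=2+2L/\mu$. For a pair $v=(a,b)$ of vectors of any dimensions, define the norm
\[
D(v)=|v|_\lambda+M\lambda\sqrt{|a|^2/(2M)^2+|b|^2}.
\]
It satisfies $\lambda|v|\le|v|_\lambda\le D(v)\le C|v|_\lambda\le C|v|$.

\begin{lemma}\label{lem:norm}
Let $v=(a,b)\ne0$, and let $h=(h^a,h^b)$ be random with $\beta\|h\|_4\le|v|$. Suppose that $\eta,\kappa\ge0$, $(\mu+\kappa)\lambda\le\mu$, and
\begin{equation}\label{eq:normhyp}
\langle a,\E h^a\rangle\ge|a|\big((\mu+\kappa)|a|-L|b|-\eta\big),\qquad
\langle b,\E h^b\rangle\ge|b|\big(\mu|b|-\eta\big).
\end{equation}
Then for $q\in\{1,2,4\}$,
\[
\E D(v-Sh)^q\le D(v)^q+q\alpha D(v)^{q-1}\Big(-\frac\mu2|v|-\kappa|a|+(M+3)\eta+\frac{C\beta\|h\|_4^2}{|v|}\Big).
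\]
\end{lemma}

The functions $W$ and $w_0$ are bounded and have $\pi$-mean zero. So $\hat W=\sum_{k\ge0}\mathcal P^kW$ and $\hat w_0=\sum_{k\ge0}\mathcal P^kw_0$ are bounded, and they solve the Poisson equations $\hat W-\mathcal P\hat W=W$ and $\hat w_0-\mathcal P\hat w_0=w_0$.

\begin{lemma}\label{lem:corr}
(i) The process $\tilde z_t=z_t-S(\hat W(\xi_t)z_t+\hat w_0(\xi_t))$ satisfies $\tilde z_{t+1}=\tilde z_t-S(\FF(\tilde z_t)+e_{t+1})$, where
\[
|e_{t+1}|\le C(1+|z_t|+|g_{t+1}|),\qquad|\E_te_{t+1}|\le C\beta(1+|z_t|).
\]
(ii) Fix a constant $K\ge0$. Let $z'_t$ follow \eqref{eq:ttsa} with the same $(\xi_t)$, and with $\sigma g_{t+1}+K(x'_t-x_t)$ in place of $\sigma g_{t+1}$. Put $\delta_t=z'_t-z_t$ and $\tilde\delta_t=(I-S\hat W(\xi_t))\delta_t$. Then $|\tilde\delta_t-\delta_t|\le C\beta|\delta_t|$, $|\tilde\delta_t|_\lambda\asymp|\delta_t|_\lambda$, and $\tilde\delta_{t+1}=\tilde\delta_t-Sk_{t+1}$, where
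\[
|k_{t+1}|\le C|\delta_t|,\qquad\E_tk_{t+1}=\FF(z'_t)-\FF(z_t)+(K\delta^x_t,0)+O(\beta|\delta_t|).
\]
\end{lemma}

Let $f(z;\xi)=F(z)+w^x(z;\xi)-w^x(0;\xi)$. This function is Lipschitz in $z$ and vanishes at $z=0$.

\begin{lemma}\label{lem:fast}
Let $y_t,y'_t$ follow the faster recursion with the same $(\xi_t)$ and arbitrary adapted inputs $x_t,x'_t$. Then
\begin{align}
\|y_t\|_4&\le C\Big(e^{-c\beta t}|y_0|+\max_{k\le t}e^{-c\beta(t-k)}\|x_k\|_4+\sqrt\beta\Big),\label{eq:f1}\\
\|y_t-y'_t\|_2&\le C\Big(e^{-c\beta t}|y_0-y'_0|+\max_{k\le t}e^{-c\beta(t-k)}\|x_k-x'_k\|_2\Big).\label{eq:f2}
\end{align}
The field $H_\beta$ is well defined and $C$-Lipschitz, and $|H_\beta(0)|\le C\sqrt\beta$. If the inputs are deterministic and $|x_k|,|x|,\sqrt\beta\le R$, then
\begin{equation}\label{eq:f3}
|\E f(x_t,y_t;\xi_{t+1})-H_\beta(x)|\le Ce^{-c\beta t}(|y_0|+R)+C\max_{k\le t}e^{-c\beta(t-k)}|x_k-x|.
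\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mom}
We have $\|z_t\|_4\le C(e^{-c\alpha t}|z_0|+\sqrt\beta)$. A stationary distribution exists, and each one satisfies $\|z_\infty\|_4\le C\sqrt\beta$. Moreover, there is an adapted process with $1\le U_t\le C(1+|z_t|)$ and $\E_tU_{t+1}\le U_t+\alpha(C\sqrt\beta-c|z_t|)$.
\end{lemma}

\begin{lemma}\label{lem:avg}
For $t\le T/\alpha$,
\begin{equation}\label{eq:a1}
\|x_t-\varphi_{\alpha t}(x_0)\|_2\le C_T\big(\sqrt\lambda\,|z_0|+\sqrt\alpha\big).
\end{equation}
If the noise is simple, then for all $q\ge2$, with constants independent of $q$,
\begin{align}
\|x_t-\varphi_{\alpha t}(x_0)\|_q&\le C_T\big(\lambda|z_0|+\sqrt{q\alpha}\big),\label{eq:a2}\\
\|y_t\|_q&\le C_T\big((e^{-c\beta t}+\lambda)|y_0|+|x_0|+\sqrt{q\beta}\big).\label{eq:a3}
\end{align}
\end{lemma}

\section{Proof of Main Theorems}

The following two lemmas are proved in Appendix~\ref{app:deferred}. The first says that concentration implies mixing.

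\begin{lemma}\label{lem:mix}
Let $\sigma>0$ and $\Lambda\ge1$. Let $\ell\ge0$ be continuous, with $\ell(z)\le C(1+|z|^2)$ and $|z-z'|_\lambda\le\ell(z)+\ell(z')$. Both $\Lambda$ and $\ell$ may depend on the stepsizes. Suppose that, from every initial state,
\begin{equation}\label{eq:conc}
\|\ell(z_t)\|_2\le Ce^{-c\alpha t}\ell(z_0)+C\sqrt{\alpha\Lambda}.
\end{equation}
Then the stationary distribution is unique and, for some $\gamma\ge\alpha e^{-C\Lambda}$,
\[
\Wa_1(x_t,x_\infty)\le e^{C\Lambda-\gamma t}\big(\ell(z_0)+\sqrt\alpha\big),\qquad\tmix\le C\gamma^{-1}\log(1/\alpha).
\]
\end{lemma}

\begin{lemma}\label{lem:trap}
Let the noise be simple and $p\in[1,2]$. Suppose that $\Phi_\beta(u):=\beta^{-p/2}H_\beta(\beta^{p/2}u)$ converges pointwise to $\Phi(u)$ as $\beta\to0$. Then $\Phi$ is Lipschitz and conclusions (i) and (ii) of Theorem~\ref{thm:universal} hold. If $\sigma>0$ and $\Phi$ has two disjoint traps, then $\tmix\ge\alpha^{-1}e^{cN}$ for small $\beta$ and large $N=\beta^p/\alpha$.
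\end{lemma}

\subsection{Proof of Theorem~\ref{thm:criterion}}

\paragraph{(a) implies (b).} Choose $T$ so that the factor $Ce^{-cT}$ in (a) is at most $1/2$, and let $n=\lceil T/\alpha\rceil$. Applying \eqref{eq:a1} from time $kn$ and then Lemma~\ref{lem:mom},
\begin{align*}
\|x_{(k+1)n}-x_\beta\|_2&\le\tfrac12\|x_{kn}-x_\beta\|_2+C\big(\sqrt\lambda\|z_{kn}\|_2+\sqrt\alpha\big)\\
&\le\tfrac12\|x_{kn}-x_\beta\|_2+C\big(e^{-ck}\sqrt\lambda\,|z_0|+\sqrt\alpha\big),
\end{align*}
since $\lambda\beta=\alpha$. Iteration gives (b) with $m=x_\beta$ at multiples of $n$. One more use of \eqref{eq:a1} and (a) covers the other times. Starting from a stationary distribution and letting $t\to\infty$ gives $\E|x_\infty-x_\beta|^2\le C\alpha$.

\paragraph{Each of (b) and (c) implies (a).} In case (c), put $m=\E x_\infty$. In both cases,
\[
|\E x_t-m|\le Ce^{-c\alpha t}|x_0-m|+C\big(\sqrt\lambda\,|z_0|+\sqrt\alpha\big).
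\]
Letting $t\to\infty$ and using Lemma~\ref{lem:mom} gives $|m|\le C\sqrt\beta$. Fix $\beta$, and let $\alpha\to0$ along a sequence for which $m$ has a limit $x_\beta$. By \eqref{eq:a1}, $\E x_{\lfloor s/\alpha\rfloor}\to\varphi_s(x_0)$. The display then becomes (a).

\paragraph{(b) implies (c) when $\sigma>0$.} By (b), Lemma~\ref{lem:mom} and $|m|\le C\sqrt\beta$, the function $\ell(z)=|x-m|+\sqrt\lambda|z|$ satisfies the hypotheses of Lemma~\ref{lem:mix} with $\Lambda=1$. Since (b) also gives $|m-\E x_\infty|\le C\sqrt\alpha$, we obtain (c) and the bound on $\tmix$. \qed

\subsection{Proof of Theorem~\ref{thm:sufficient}}

Run two faster recursions, frozen at $x$ and $x'$, with the same noise. By Lemma~\ref{lem:fast} and Krylov--Bogolyubov, there is a jointly stationary version $z_t=(x,y_t)$, $z'_t=(x',y'_t)$ such that $\|z_t\|_4\le C(|x|+\sqrt\beta)$, likewise for $z_t'$, and $\delta_t=z_t-z'_t$ has $\|\delta_t\|_2\le C|x-x'|$. Also $|\delta_{t+1}-\delta_t|\le C\beta|\delta_t|$. The Poisson equation and stationarity give
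\[
\E[W(\xi_t)\delta_t]=\E[\hat W(\xi_{t+1})(\delta_{t+1}-\delta_t)]=O(\beta|x-x'|).
\]
Together with $\E\delta_{t+1}=\E\delta_t$, this yields
\begin{equation}\label{eq:stat}
\E[\FF(z_t)-\FF(z'_t)]=\big(H_\beta(x)-H_\beta(x'),\,0\big)+O(\beta|x-x'|).
\end{equation}

\subsubsection{Stability in Case (ii)}
The same Poisson argument gives $\E\langle\delta^y_t,(W(\xi_t)\delta_t)^y\rangle=O(\beta|x-x'|^2)$. Expanding $\E|\delta^y_{t+1}|^2=\E|\delta^y_t|^2$ then gives $\E\langle\delta^y_t,G(z_t)-G(z'_t)\rangle=O(\beta|x-x'|^2)$. With \eqref{eq:stat},
\[
\langle x-x',H_\beta(x)-H_\beta(x')\rangle=\E\langle\delta_t,\FF(z_t)-\FF(z'_t)\rangle+O(\beta|x-x'|^2)\ge c|x-x'|^2.
\]
So $H_\beta$ is strongly monotone uniformly in $\beta$, which implies (a).

\subsubsection{Stability in Case (i)}
Fix a small $\varepsilon$, and let $|x|,|x'|\le r$. If $r$ and $\beta$ are small, the probability that $|z_t|$ or $|z_t'|$ exceeds $r_\varepsilon$ is at most $\varepsilon^2$. By Cauchy--Schwarz, the left side of \eqref{eq:stat} is then $J\E\delta_t+O(\varepsilon|x-x'|)$. Eliminating $\E\delta^y_t$ gives
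\[
H_\beta(x)-H_\beta(x')=\Delta(x-x')+O\big((\varepsilon+\beta)|x-x'|\big).
\]
Thus $H_\beta$ is $\frac\mu2$-strongly monotone on the ball of radius $r$, where $r$ does not depend on $\beta$.

Sending $\alpha\to0$ in Lemma~\ref{lem:mom} and \eqref{eq:a1} gives $|\varphi_s(x)|\le C(e^{-cs}|x|+\sqrt\beta)$. So there is a constant $r'>0$ such that trajectories with $|x|\le r'$ stay in that ball. They approach each other, and their own time shifts, at rate $\mu/2$. Hence they converge to one equilibrium $x_\beta$, and $|x_\beta|\le C\sqrt\beta$. If $|x|>r'$, then for a large constant $T$ and small $\beta$,
\[
|\varphi_T(x)-x_\beta|\le Ce^{-cT}|x|+C\sqrt\beta\le\tfrac14|x|\le\tfrac12|x-x_\beta|.
\]
So $\varphi_T$ at least halves the distance to $x_\beta$ everywhere. Since $H_\beta$ is $C$-Lipschitz, (a) follows.

\subsubsection{Mixing in Case (i) for Every $\sigma\ge0$}
Now take two copies of \eqref{eq:ttsa} with the same noise, and use Lemma~\ref{lem:corr}(ii) with $K=0$. Put $a=\tilde\delta^x_t$, $b=\tilde\delta^y_t+J_{22}^{-1}J_{21}a$ and $v_t=(a,b)$, so that $|v_t|\asymp|\delta_t|$. Then $v_{t+1}=v_t-Sh$ with $h=k_{t+1}+O(\lambda|v_t|)$. Let $I_t=\ind{|z_t|>r_\varepsilon}+\ind{|z'_t|>r_\varepsilon}$. We have
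\[
\FF(z'_t)-\FF(z_t)=
\begin{cases}
(\Delta a+J_{12}b,\;J_{22}b)+O((\varepsilon+\beta)|v_t|)&\text{if }I_t=0,\\
\FF(x_t,y_t+b)-\FF(x_t,y_t)+O(|a|+\beta|v_t|)&\text{always.}
\end{cases}
\]
So \eqref{eq:normhyp} holds with $\kappa=0$ and $\eta=C(\varepsilon+\beta+\lambda)|v_t|+C|a|I_t$. For small $\varepsilon$, Lemma~\ref{lem:norm} with $q=2$ shows that
\[
D(v_t)^2\exp\Big(c\alpha t-C\alpha\sum_{k<t}I_k\Big)
\]
is a supermartingale. By Lemma~\ref{lem:mom}, so is
\[
U_t\exp\Big(c'\alpha\sum_{k<t}\ind{|z_k|>r_\varepsilon}-C\sqrt\beta\,\alpha t\Big)
\]
for some $c'>0$, and likewise for $z'$. Fix a small constant $\theta>0$ and put $R=1+|z_0|+|z_0'|$. The first supermartingale gives $\E[D(v_t)^2;\sum_{k<t}I_k\le\theta t]\le CR^2e^{-c\alpha t}$. For small $\beta$, the second gives $\PP(\sum_{k<t}I_k>\theta t)\le CRe^{-c\alpha t}$. Hence
\[
\E\min(1,|\delta_t|^2)\le C\lambda^{-2}R^2e^{-c\alpha t}.
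\]

Couple the chain to a stationary copy by the Doeblin coupling, with common Gaussians. Apply the last bound from time $\lfloor t/2\rfloor$ on the event that the data chains have met. The cost $\Gamma=\ind{\xi_t\ne\xi'_t}+|z_t-z'_t|^2$ satisfies $\Gamma\le\min(1,\Gamma)^{1/2}(1+\Gamma)$. By Cauchy--Schwarz and Lemma~\ref{lem:mom},
\[
\bar\Wa_2(X_t,X_\infty)^2\le C\lambda^{-1}(1+|z_0|)^3e^{-c\alpha t}.
\]
This holds for every stationary distribution, which proves uniqueness. Since $\lambda\ge\alpha$, it also bounds $\tmix$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $\ell(z)=|z|_\lambda+|z|^p$ and $\Lambda=1+\beta^p/\alpha$. By Lemma~\ref{lem:mix}, it suffices to prove \eqref{eq:conc}, which also gives the stationary MSE bound. For $p=1$ we have $\ell(z)\asymp|z|$, and \eqref{eq:conc} follows from Lemma~\ref{lem:mom}.

Let $p>1$, and put $\varepsilon_t=e^{-c\alpha t}\ell(z_0)+\sqrt{\alpha\Lambda}$ with $c$ small. Lemma~\ref{lem:mom} and the inequalities $\lambda\sqrt\beta\le\sqrt\alpha$ and $1+|z|\le2+|z|^p$ give
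\[
\lambda\|z_t\|_2+\big\||z_t|^p\big\|_2+(\sqrt\alpha+\beta)\big\|1+|z_t|\big\|_2\le C\varepsilon_t .
\]
It remains to bound $\|x_t\|_2$. Let $\zeta_t=\tilde x_t-\lambda J_{12}J_{22}^{-1}\tilde y_t$, so that $|\zeta_t-x_t|\le C(\alpha+\lambda|z_t|)$. Since $F(z)-J_{12}J_{22}^{-1}G(z)=\Delta x+O(|z|^p)$, Lemma~\ref{lem:corr}(i) gives
\[
\zeta_{t+1}=(I-\alpha\Delta)\zeta_t-\alpha(m_{t+1}+r_t).
\]
Here $m_{t+1}$ is a martingale difference with $\sqrt\alpha\|m_{t+1}\|_2\le C\varepsilon_t$, and $|r_t|\le C(\lambda|z_t|+|z_t|^p+\beta(1+|z_t|))$, so $\|r_t\|_2\le C\varepsilon_t$. The operator norm of $I-\alpha\Delta$ is at most $e^{-\mu\alpha/2}$. By orthogonality of martingale differences,
\[
\|\zeta_t\|_2\le e^{-\mu\alpha t/2}|\zeta_0|+C\Big(\alpha\sum_{k<t}e^{-\mu\alpha(t-k)}\varepsilon_k^2\Big)^{1/2}+C\alpha\sum_{k<t}e^{-\mu\alpha(t-k)/2}\varepsilon_k\le C\varepsilon_t .
\]
This proves \eqref{eq:conc}. \qed

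\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:q}}

In \eqref{eq:clip}, the stationary faster iterate has the law of $Y_\beta=\beta\sum_{k\ge0}(1-\beta)^k\xi_{k+1}\in[-1,1]$. By Lindeberg's theorem, $Y_\beta/\sqrt\beta$ converges in law to $Z\sim\mathcal N(0,1/2)$. Its fourth moments are bounded, so expectations of continuous functions of at most quadratic growth converge too. In particular,
\begin{equation}\label{eq:anti}
\PP\big(r(Y_\beta)\ge c\beta^{p/2}\big)\ge3/4.
\end{equation}

\paragraph{Part (i).} Here $\Phi_\beta(u)\to\Phi(u)=u-8\E\clip(u,|Z|^p)$. The function $\Phi$ is odd, and $\Phi(u)/u$ tends to $-7$ as $u\downarrow0$ and to $1$ as $u\to\infty$. Choose $0<u_-<u_+$ with $\Phi(u_-)<0<\Phi(u_+)$. Then $[u_-,u_+]$ and its reflection are disjoint traps, and Lemma~\ref{lem:trap} applies.

\paragraph{Part (ii).} The chain is symmetric under $x\mapsto-x$ and has a unique stationary distribution, so $\E x_\infty=0$. Write
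\[
x_{t+1}=\vartheta_tx_t-\alpha\sigma g_{t+1},\qquad\vartheta_t=1-\alpha+8\alpha\min\big(1,r(y_t)/|x_t|\big).
\]
Then $\vartheta_t\ge1-\alpha$ always, and $\vartheta_t=1+7\alpha$ when $|x_t|\le r(y_t)$. For small $\alpha$ it follows that
\begin{equation}\label{eq:log}
\log\vartheta_t\ge\tfrac32\alpha\big(4\cdot\ind{|x_t|\le r(y_t)}-1\big).
\end{equation}
In stationarity, $x_t$ has a bounded density and a finite second moment, so $\log|x_t|$ is integrable. The function $\log|\cdot|$ is subharmonic on $\R^2$, and $g_{t+1}$ is rotationally symmetric. Hence $\E_t\log|x_{t+1}|\ge\log\vartheta_t+\log|x_t|$, and so $\E\log\vartheta_t\le0$. By \eqref{eq:log}, $\PP(|x_t|\le r(y_t))\le1/4$. With \eqref{eq:anti}, this gives $\PP(|x_\infty|\ge c\beta^{p/2})\ge1/2$.

Also $\E|x_\infty|^2\ge(1-\alpha)^2\E|x_\infty|^2+2\alpha^2\sigma^2$, so $\E|x_\infty|^2\ge\alpha\sigma^2$. The two bounds prove (ii).

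\paragraph{Part (iii).} Let $O$ be the open set $\{|x|<r(y)\}$. Since $\sigma=0$, there is a stationary distribution with $x=0$. By \eqref{eq:anti}, it gives $O$ mass at least $3/4$. Starting instead from $z_0=(1,0)$, we have $0<x_t\le8$ for all $t$, so $\sum_{k<t}\log\vartheta_k\le\log8$. By \eqref{eq:log}, the fraction of the first $t$ steps spent in $O$ is at most $1/4+C/(\alpha t)$. A Krylov--Bogolyubov limit therefore gives $O$ mass at most $1/4$. It is a second stationary distribution.

\paragraph{Proposition~\ref{prop:q}.} In the stationary frozen chain, $y_{i,0}=ix$, and $y_{i,1},y_{i,2}$ are independent copies $Y_\beta,Y'_\beta$. Also $\E y_{0,i}=-\frac3{16}ix+\frac12\E\max(ix,Y_\beta,Y'_\beta)$. With $p=1$, this gives
\[
\Phi_\beta(u)\to\Phi(u)=-\frac38u+\frac12\int_{-u}^u\PP(Z\le v)^2\,dv .
\]
This function is odd, $\Phi'(0)=-1/8$, and $\Phi(u)/u\to1/8$ as $u\to\infty$. As in part (i), there are two disjoint traps. Lemma~\ref{lem:trap} and Theorem~\ref{thm:upper} give the two bounds. \qed

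\subsection{Proof of Theorem~\ref{thm:universal}}

For a smooth, compactly supported vector field $\phi$, define
\[
F(x,y)=x+r(y)\,\phi\big(x/r(y)\big)\quad(y\ne0),\qquad F(x,0)=x.
\]
With $v=x/r$, the partial derivatives of $(x,r)\mapsto r\phi(x/r)$ are $\nabla\phi(v)$ and $\phi(v)-\nabla\phi(v)v$. Both are bounded, so $F$ is Lipschitz. Moreover $|F(x,y)-x|\le C|y|^p$, so the instance has order $p$ and $H(x)=x$. The convergence of $Y_\beta/\sqrt\beta$ gives
\[
\Phi_\beta(u)\to\Phi(u)=u+\E[R\,\phi(u/R)],\qquad R=|Z|^p.
\]
By Lemma~\ref{lem:trap}, it remains to choose $\phi$.

Take a smooth, compactly supported $\phi_0$ with $|u+\phi_0(u)-\Psi(u)|\le\varepsilon/3$ on $\mathbb B$. Choose $\tau_0>0$ so that $|\phi_0(e^{-\tau}u)-\phi_0(u)|\le\varepsilon/3$ for all $u$ and all $\tau\in[0,\tau_0]$. Let $k(\tau)$ be $e^\tau$ times the density of $\log R$. Then $k\in L^1(\R)$, and its Fourier transform is
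\[
\int e^{\mathrm i\omega\tau}k(\tau)\,d\tau=\E R^{1+\mathrm i\omega}=\frac1{\sqrt\pi}\,\Gamma\Big(\frac{1+p+\mathrm ip\omega}2\Big)\ne0 .
\]
Wiener's Tauberian theorem \cite[Chapter 9]{rudin} states that the translates of an $L^1$ function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. So some finite real combination $k_1(\tau)=\sum_jc_jk(\tau-\tau_j)$ satisfies
\[
\sup|\phi_0|\cdot\big\|k_1-\tau_0^{-1}\mathbf 1_{[0,\tau_0]}\big\|_{L^1}\le\varepsilon/3 .
\]
Set $\phi(u)=\sum_jc_j\phi_0(e^{-\tau_j}u)$. Then $\E[R\phi(u/R)]=\int\phi_0(e^{-\tau}u)k_1(\tau)\,d\tau$, which is within $2\varepsilon/3$ of $\phi_0(u)$. \qed

\section{Deferred Proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:mix}}

Let $P$ be the kernel of $(X_t)$, and write $P^t_X=P^t(X,\cdot)$. For a small constant $\theta\in(0,1)$, define the metric
\[
\dd(X,X')=\min\Big(1,\ \ind{\xi\ne\xi'}+\frac{|z-z'|_\lambda}{\theta\sqrt\alpha}\Big).
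\]
Let $\Wa_\dd$ be the optimal transport cost for $\dd$. We use the convexity of optimal costs \cite[Theorem 4.8]{villani} to pass from point masses to general initial laws.

\paragraph{Step 1: a controlled copy.}
Let $X=(z,\xi)$ and $X'=(z',\xi)$ have the same data state. Use Lemma~\ref{lem:corr}(ii) with $K=\mu+\kappa$ and $\kappa=(M+3)L$. For $v=(a,b)=\tilde\delta_t$,
\[
\E_tk_{t+1}=\FF(z_t+v)-\FF(z_t)+(Ka,0)+O(\beta|v|).
\]
So \eqref{eq:normhyp} holds with $\eta=L|a|+C\beta|v|$. In Lemma~\ref{lem:norm}, the term $-\kappa|a|$ cancels $(M+3)L|a|$. Hence $\E_tD(\tilde\delta_{t+1})^2\le(1-c\alpha)D(\tilde\delta_t)^2$, and
\[
\E|\delta_t|_\lambda^2\le Ce^{-c\alpha t}|z-z'|_\lambda^2 .
\]

The controlled copy $X'_t$ is the output of \eqref{eq:ttsa}, started at $X'$, for the noise $g'_{t+1}=g_{t+1}+K\delta^x_t/\sigma$. The sequences $(\xi,g')$ and $(\xi,g)$ generate the same filtration. Given the past, $(\xi_{t+1},g'_{t+1})$ has law $\mathcal P(\xi_t,\cdot)\otimes\mathcal N(K\delta^x_t/\sigma,I)$. The chain rule and the data processing inequality give
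\[
\mathrm{KL}\big(\operatorname{law}(X'_t)\,\|\,P^t_{X'}\big)\le\frac{K^2}{2\sigma^2}\sum_{j<t}\E|\delta^x_j|^2\le C\varrho^2,\qquad\varrho:=\frac{|z-z'|_\lambda}{\sqrt\alpha}.
\]
Since $\Wa_\dd\le\mathrm{TV}$, the triangle inequality and the entropy bounds yield
\begin{equation}\label{eq:couple}
\Wa_\dd(P^t_X,P^t_{X'})\le Ce^{-c\alpha t}\varrho/\theta+\min\big(C\varrho,\ 1-\tfrac12e^{-C\varrho^2}\big).
\end{equation}

\paragraph{Step 2: drift, local contraction and overlap.}
Put $V=\ell^2/(\alpha\Lambda)$ and $\Sigma=V(z)+V(z')$. By \eqref{eq:conc}, there is a constant $B\ge1$ with $P^tV\le V/4+B$ for all $t\ge C/\alpha$. Let $n=\lceil C_1\Lambda/\alpha\rceil$ and $Q=P^{2n}$. We choose $\theta$ small and then $C_1$ large.

If $\dd(X,X')<1$, then $\xi=\xi'$ and $\varrho=\theta\dd(X,X')$. So \eqref{eq:couple} gives
\begin{equation}\label{eq:local}
\Wa_\dd(Q_X,Q_{X'})\le\tfrac14\dd(X,X').
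\end{equation}
Next let $X,X'$ be any states with $\Sigma\le8B$. Run two uncontrolled copies for $n$ steps under the Doeblin coupling. The new value of $\Sigma$ has mean at most $4B$. So with probability at least $1/2$, the data states agree and $\Sigma\le16B$. On this event $\varrho^2\le32B\Lambda$. For a constant $C_2$ independent of $C_1$, the right side of \eqref{eq:couple} at $t=n$ is then at most
\[
C\theta^{-1}\sqrt\Lambda\,e^{-cC_1\Lambda}+1-\tfrac12e^{-C_2\Lambda}\le1-\tfrac14e^{-C_2\Lambda}.
\]
Therefore
\begin{equation}\label{eq:small}
\Wa_\dd(Q_X,Q_{X'})\le1-p_0\quad\text{if }\Sigma\le8B,\qquad p_0:=\tfrac18e^{-C_2\Lambda}.
\end{equation}

\paragraph{Step 3: global contraction.}
We follow \cite{hms} and keep track of constants. Let $\chi=p_0/(4B)$ and $\tilde\dd=\sqrt{\dd\,(1+\chi\Sigma)}$. Cauchy--Schwarz under a $\dd$-optimal coupling gives
\[
\Wa_{\tilde\dd}(Q_X,Q_{X'})^2\le\Wa_\dd(Q_X,Q_{X'})\big(1+p_0/2+\chi\Sigma/4\big).
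\]
There are three cases.
\begin{itemize}[leftmargin=*]
\item If $\dd<1$, then by \eqref{eq:local} the right side is at most $\tilde\dd^2/2$.
\item If $\dd=1$ and $\Sigma\le8B$, then by \eqref{eq:small} it is at most $(1-p_0/2)\tilde\dd^2$.
\item If $\dd=1$ and $\Sigma>8B$, then $\chi\Sigma>2p_0$, and it is at most $1+\chi\Sigma/2\le\frac{1+p_0}{1+2p_0}\tilde\dd^2\le(1-p_0/2)\tilde\dd^2$.
\end{itemize}
So $Q$ contracts $\Wa_{\tilde\dd}$ by the factor $1-p_0/4$.

Let $X_\infty$ have any stationary distribution. By \eqref{eq:conc} and Lemma~\ref{lem:mom}, $\E V(z_\infty)\le C$ and $\E V(z_j)\le C(1+V(z_0))$. Writing $t=2nk+j$ with $j<2n$, we obtain
\[
\Wa_{\tilde\dd}(X_t,X_\infty)\le Ce^{-\gamma t}\big(1+\ell(z_0)/\sqrt\alpha\big),\qquad\gamma=\frac{p_0}{8n}\ge\alpha e^{-C\Lambda}.
\]
Since $\dd\le\tilde\dd$, the stationary distribution is unique.

If $\dd<1$ then $|x-x'|\le\sqrt\alpha\,\dd$, and always $|x-x'|\le\sqrt{2\alpha\Lambda\Sigma}$. Hence $|x-x'|\le e^{C\Lambda}\sqrt\alpha\,\tilde\dd$, which gives the $\Wa_1$ bound. Finally, the cost $\Gamma=\ind{\xi\ne\xi'}+|z-z'|^2$ satisfies $\Gamma\le(\dd/\lambda)^{1/2}(1+\Gamma)$, because $|z-z'|\le\dd/\lambda$ when $\dd<1$. For $|z_0|\le1$, Cauchy--Schwarz and Lemma~\ref{lem:mom} give $\bar\Wa_2(X_t,X_\infty)^2\le C\alpha^{-1}e^{-\gamma t/2}$. This bounds $\tmix$. \qed

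\subsection{Proof of Lemma~\ref{lem:trap}}

The fields $\Phi_\beta$ are $C$-Lipschitz. So $\Phi$ is Lipschitz, and the fields and their flows converge locally uniformly. Conclusion (i) now follows from \eqref{eq:a2} with $q=2$, since $\lambda\le1/N$.

For (ii), call a state \emph{good} if $u\in\KK$ and $|y|\le\sqrt{\beta N}$. Let $n=\lceil1/\alpha\rceil$. Note that $\lambda\sqrt{\beta N}/\beta^{p/2}=\sqrt\lambda\le N^{-1/2}$. From a good state, \eqref{eq:a2} and \eqref{eq:a3} therefore give, for $t\le n$ and $q\ge2$,
\[
\|u_t-\psi_{\alpha t}(u_0)\|_q\le o(1)+C\sqrt{q/N},\qquad\frac{\|y_n\|_q}{\sqrt{\beta N}}\le C\sqrt{q/N}.
\]
Here $o(1)\to0$ as $\beta\to0$, uniformly in all other quantities. Take $q=cN$ with $c$ small, and use $\PP(|A|>e\|A\|_q)\le e^{-q}$. The set $\psi_{\alpha n}(\KK)$ lies in $\psi_1(\KK)$, which has positive distance from the complement of $\KK$. So the state after $n$ steps is good with probability at least $1-2e^{-cN}$. Also $\PP(\dist(u_t,\KK)>\delta)\le e^{-cN}$ for each $t\le n$. A union bound over blocks of length $n$ proves (ii).

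Now suppose that two traps are at distance $3\delta>0$, and start one copy in each, with $y_0=0$. For large $N$, at time $t=\lceil\alpha^{-1}e^{cN/2}\rceil$ each copy is within $\delta$ of its trap with probability at least $3/4$. Under any coupling, $\|x_t-x'_t\|_2\ge\delta\sqrt{\alpha N/2}>2\sqrt\alpha$. So the two laws cannot both be within $\sqrt\alpha$ of the stationary distribution, and $\tmix>t$. \qed

\section{Proof of Technical Lemmas}\label{app:techproofs}

\subsection{Proof of Lemma~\ref{lem:norm}}

Write $D=D_1+M\lambda D_2$, where $D_1=|\cdot|_\lambda$, $D_2(v)=(\epsilon^2|a|^2+|b|^2)^{1/2}$ and $\epsilon=1/(2M)$. Each $D_i$ comes from an inner product $\langle\cdot,\cdot\rangle_i$, so
\[
D_i(v-Sh)\le D_i(v)-\frac{\langle v,Sh\rangle_i}{D_i(v)}+\frac{D_i(Sh)^2}{2D_i(v)}.
\]
We have $D_1(Sh)=\alpha|h|$, $D_1(v)\ge\lambda|v|$, $D_2(Sh)\le\beta|h|$ and $D_2(v)\ge\epsilon|v|$. So the quadratic terms contribute at most $C\alpha\beta|h|^2/|v|$ to $D$.

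For the linear terms, use $|a|^2/D_1\ge|a|-\lambda|b|$ and $|b|^2/D_2\ge|b|-\epsilon|a|$. By \eqref{eq:normhyp}, their expected contributions, divided by $\alpha$, are
\begin{align*}
-\frac{\langle a,\E h^a\rangle+\lambda\langle b,\E h^b\rangle}{D_1}&\le-(\mu+\kappa)|a|+(\mu+L)|b|+2\eta,\\
-M\,\frac{\lambda\epsilon^2\langle a,\E h^a\rangle+\langle b,\E h^b\rangle}{D_2}&\le\frac\mu2|a|+\Big(\frac L2-M\mu\Big)|b|+(M+1)\eta .
\end{align*}
Since $M\mu=2\mu+2L$, the sum is at most $-\frac\mu2|v|-\kappa|a|+(M+3)\eta$. This proves the case $q=1$.

For $q\in\{2,4\}$, write $D=D(v)$ and $\delta=D(v-Sh)-D$. Then $\|\delta\|_4\le C\alpha\|h\|_4\le CD$. So in the binomial expansion of $(D+\delta)^q$, the terms of degree at least two in $\delta$ have mean at most
$CD^{q-2}\alpha^2\|h\|_4^2\le CD^{q-1}\alpha\beta\|h\|_4^2/|v|$. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}

By Assumption~\ref{as:noise}, $\E_tz_{t+1}=z_t-S(\FF(z_t)+W(\xi_t)z_t+w_0(\xi_t))$. The Poisson equations cancel the last two terms in the corrected process:
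\begin{equation}\label{eq:cancel}
\E_t\tilde z_{t+1}=\tilde z_t-S\big(\FF(z_t)+\E_t[\hat W(\xi_{t+1})(z_{t+1}-z_t)]\big).
\end{equation}
Both $\E_t|z_{t+1}-z_t|$ and $|\tilde z_t-z_t|$ are at most $C\beta(1+|z_t|)$. This bounds $\E_te_{t+1}$. The bound on $|e_{t+1}|$ follows from the linear growth of all terms. For (ii), repeat the computation for $\delta_t$, using the Lipschitz bounds and $|\delta_{t+1}-\delta_t|\le C\beta|\delta_t|$. The norms are equivalent because $|\tilde\delta_t-\delta_t|_\lambda\le C\alpha|\delta_t|\le C\beta|\delta_t|_\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:fast}}

Let $\hat W_{22}$ be the lower right block of $\hat W$, and put $b_t=y_t-\beta(\hat W_{22}(\xi_t)y_t+\hat w_0^y(\xi_t))$. As in \eqref{eq:cancel}, $b_{t+1}=b_t-\beta h$, where
\[
|h|\le C(1+|b_t|+|x_t|),\qquad|\E_th-G(0,b_t)|\le C(|x_t|+\beta+\beta|b_t|).
\]
Expand $|b_t-\beta h|^4$, and use $\langle b,G(0,b)\rangle\ge\mu|b|^2$ and Young's inequality. This gives
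$\E_t|b_{t+1}|^4\le(1-c\beta)|b_t|^4+C\beta(|x_t|^4+\beta^2)$, which implies \eqref{eq:f1}.

For \eqref{eq:f2}, take instead $b_t=(I-\beta\hat W_{22}(\xi_t))(y_t-y'_t)$. Now $|h|\le C(|b_t|+|x_t-x'_t|)$ and
\[
\langle b_t,\E_th\rangle\ge(\mu-C\beta)|b_t|^2-C|b_t||x_t-x'_t|.
\]
So $\E_t|b_{t+1}|^2\le(1-c\beta)|b_t|^2+C\beta|x_t-x'_t|^2$, which implies \eqref{eq:f2}.

By \eqref{eq:f1} and Krylov--Bogolyubov, the chain frozen at $x$ has a stationary version $(y'_t,\xi'_t)$ with $\|y'_t\|_4\le C(|x|+\sqrt\beta)$. For the moment, define $H_\beta(x)=\E f(x,y'_t;\xi'_{t+1})$. Then $|H_\beta(0)|\le C\sqrt\beta$. Join $\xi'$ to $\xi$ by the Doeblin coupling. On $\{\tau\le\lfloor t/2\rfloor\}$, apply \eqref{eq:f2} from time $\lfloor t/2\rfloor$, and bound the distance at that time by \eqref{eq:f1}. On the complement, use $|f(z;\xi)|\le C|z|$, \eqref{eq:f1} and Cauchy--Schwarz. This proves \eqref{eq:f3}.

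With the constant input $x$, \eqref{eq:f3} shows that this definition agrees with \eqref{eq:Hbeta}, since $\E w^x(0;\xi_t)\to0$. With the constant input $x'$ and $t\to\infty$, it gives $|H_\beta(x')-H_\beta(x)|\le C|x-x'|$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}

Let $y^\circ$ be a mollification of $y^*$ at scale $\sqrt\beta$. Then $|y^\circ-y^*|\le C\sqrt\beta$, $|\nabla y^\circ|\le C$ and $|\nabla^2y^\circ|\le C/\sqrt\beta$. Put
\[
a=(\tilde x_t,\sqrt\beta)\in\R^{d_x+1},\qquad b=\tilde y_t-y^\circ(\tilde x_t),\qquad v_t=(a,b),
\]
so that $|v_t|\asymp|z_t|+\sqrt\beta$. By Lemma~\ref{lem:corr}, $v_{t+1}=v_t-Sh$ with
\[
h^a=\big(F(\tilde z_t)+e^x_{t+1},\,0\big),\qquad h^b=G(\tilde z_t)+e^y_{t+1}+\beta^{-1}\big(y^\circ(\tilde x_{t+1})-y^\circ(\tilde x_t)\big).
\]
We claim that $|\E_ty^\circ(\tilde x_{t+1})-y^\circ(\tilde x_t)|\le C\alpha|v_t|$. If $|z_t|>1$, this follows from the Lipschitz bound. If $|z_t|\le1$, Taylor's formula bounds the left side by $C\alpha(|z_t|+\beta)+C\alpha^2/\sqrt\beta$, which suffices because $\alpha\le\beta$.

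By Assumption~\ref{as:op} and $|\tilde x_t|^2=|a|^2-\beta$,
\[
\langle\tilde x_t,F(\tilde z_t)\rangle\ge|a|\big(\mu|a|-L|b|-C\sqrt\beta\big),\qquad
\langle b,G(\tilde z_t)\rangle\ge|b|\big(\mu|b|-C\sqrt\beta\big).
\]
So, given the past, \eqref{eq:normhyp} holds with $\kappa=0$ and $\eta=C(\sqrt\beta+(\lambda+\beta)|v_t|)$. Also $\|h\|_4\le C(1+|v_t|)$ and $|v_t|\ge\sqrt\beta$. Hence $\beta\|h\|_4\le|v_t|$ and $\beta\|h\|_4^2/|v_t|\le C(\sqrt\beta+\beta|v_t|)$. With $D_t=D(v_t)$, Lemma~\ref{lem:norm} gives
\[
\E_tD_{t+1}^q\le D_t^q+\alpha D_t^{q-1}\big(C\sqrt\beta-c|v_t|\big),\qquad q\in\{1,4\}.
\]
The case $q=1$ shows that $U_t=1+D_t$ has the stated properties. For $q=4$, Young's inequality gives $\E_tD_{t+1}^4\le(1-c\alpha)D_t^4+C\alpha\beta^2$. Since $|x_t|\le CD_t$, this proves the moment bound for $x_t$, and \eqref{eq:f1} extends it to $y_t$.

A stationary distribution exists by Krylov--Bogolyubov. To bound its fourth moment, start from it and apply the moment bound conditionally to $\min(|z_t|^4,R)$. Then let $t\to\infty$, and finally $R\to\infty$. \qed

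\subsection{Proof of Lemma~\ref{lem:avg}}

Here constants may depend on $T$. Put $\bar x_t=\varphi_{\alpha t}(x_0)$ and $R=|z_0|+\sqrt\beta$. By Lemma~\ref{lem:fast}, $|\bar x_t|\le C(|x_0|+\sqrt\beta)$ and $|\bar x_t-\bar x_k|\le C\alpha|t-k|R$. Let $\hat y_t$ follow the faster recursion from $y_0$, with input $\bar x_t$ and the same noise. Define
\[
a_k=f(\bar x_k,\hat y_k;\xi_{k+1})-H_\beta(\bar x_k),\qquad
A_t=\alpha\sum_{k<t}\big(a_k+w^x(0;\xi_{k+1})+\sigma g_{k+1}\big).
\]
Since $\bar x_{k+1}=\bar x_k-\alpha H_\beta(\bar x_k)+O(\alpha^2R)$,
\[
|x_t-\bar x_t|\le|A_t|+C\alpha R+C\alpha\sum_{k<t}\big(|x_k-\bar x_k|+|y_k-\hat y_k|\big).
\]
For $q=2$, \eqref{eq:f2} and Gr\"onwall's inequality give
\begin{equation}\label{eq:gron}
\max_{t\le T/\alpha}\|x_t-\bar x_t\|_q\le C\max_{t\le T/\alpha}\|A_t\|_q+C\alpha R .
\end{equation}

By \eqref{eq:f1}, $\|\hat y_k\|_2+\|a_k\|_2\le CR$. For $j\le l$, apply \eqref{eq:f3} from time $j$ with $x=\bar x_l$. Since $\max_{i\ge0}\alpha ie^{-c\beta i}\le C\lambda$,
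\begin{equation}\label{eq:cov}
\|\E_ja_l\|_2\le CR\big(e^{-c\beta(l-j)}+\lambda\big).
\end{equation}
Taking $j=k+1$ bounds $\E\langle a_k,a_l\rangle$ for $k<l$. Hence
\[
\E\Big|\alpha\sum_{k<t}a_k\Big|^2\le C\alpha^2R^2\big(t/\beta+\lambda t^2\big)\le C\lambda R^2 .
\]
By Assumption~\ref{as:chain}, the remaining terms of $A_t$ have $L^2$ norm at most $C\alpha\sqrt t\le C\sqrt\alpha$. This proves \eqref{eq:a1}.

Now let the noise be simple. The map $y\mapsto y-\beta G(x,y)$ is $(1-\mu\beta/2)$-Lipschitz for small $\beta$, and the noise cancels in differences. So \eqref{eq:f2} and \eqref{eq:gron} hold in every $L^q$, with constants independent of $q$. Changing $\xi_j$ changes $\hat y_k$ by at most $C\beta(1-\mu\beta/2)^{k-j}$ for $k\ge j$. It therefore changes $\alpha\sum_{k<t}a_k$ by at most $C\alpha$. The bounded differences inequality and Gaussian moments give $\|A_t-\E A_t\|_q\le C\sqrt{q\alpha}$. By \eqref{eq:cov} with $j=0$, $|\E A_t|\le C\lambda R\le C(\lambda|z_0|+\sqrt\alpha)$. This proves \eqref{eq:a2}.

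Finally, let $y^0_t$ follow the faster recursion from $0$ with input $0$. By \eqref{eq:f1} and bounded differences, $\|y^0_t\|_q\le C\sqrt{q\beta}$. Compare $y_t$ with $y^0_t$ using the $L^q$ form of \eqref{eq:f2}, and bound $\|x_k\|_q$ by \eqref{eq:a2}. This gives \eqref{eq:a3}. \qed

\end{document}
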